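# Ricci-Floor: Time-Uniform Limits on Edge Collapse under Normalized Discrete Ricci Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci flow shortens positively curved edges and lengthens negatively curved ones. Ricci-Filtration (Qin and Huang, 2026) runs this flow with kernel $\exp(-d^p)$, idleness $\alpha$, step size $\varepsilon$ and mean edge weight one. Its theory rests on certain intra-community weights tending to zero. We determine how far such collapse can go.

Call an edge *protected* if its endpoints are separated by every partition into at least two connected classes that is lumpable for the simple random walk. When $\varepsilon<1$ or $\alpha\ge1/2$, we prove that a protected edge stays above a positive floor at all times, on every connected graph and without assuming convergence. With $n$ vertices, $m$ edges and $\varepsilon<1$, the floor is $\exp(-(1+o(1))m^p)$ for $p>1$ and $\exp(-O(n^{1-p}m^p+n\log n))$ for $p\le1$. For $\alpha=1/2$ and $p>0$, dense examples show that the constant in the first exponent and the order of the second are optimal. The first floor also holds, and is optimal, for $(\alpha,p,\varepsilon)=(1/2,2,1)$, provided the minimum degree is at least three and the edge has an endpoint of degree $\gg\sqrt n$.

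## 1 Introduction

A retrieval-augmented generation system usually retrieves more chunks than it needs. Qin and Huang (2026) propose to thin this pool geometrically. They join the query to a graph on the chunks, run the Ricci flow of Ni et al. (2019), and keep the chunks whose query edges end up short. In their illustration, each query weight either approaches zero or becomes large.

Their analysis concerns the graphs $G(a,b)$, in which cliques are joined through gateway vertices. For $\alpha=1/2$, $p=2$ and unit step, their Proposition 3.2 shows that edges between non-gateway vertices vanish relative to the edges between cliques. It leaves open whether the other intra-community edges vanish, and what happens on less symmetric graphs.

Earlier work does not settle these questions. Ni et al. (2019) and Tian et al. (2023) analyze symmetric families. Li and Münch (2024) prove convergence for a fixed random walk, with surgeries that keep length ratios bounded. Bai et al. (2020, 2025) describe continuous-time flows on paths, stars and trees. Zhao et al. (2025) give weight bounds for discrete flows that depend on the number of iterations.

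The closest idea comes from probabilistic verification. For a fixed Markov chain, the bisimilarity pseudometric, a fixed point of the Kantorovich lifting, vanishes exactly on bisimilar states (van Breugel and Worrell, 2001; Desharnais et al., 2004). Bisimilarity is a form of lumpability (Kemeny and Snell, 1960). We borrow this link between zero distance and lumpability. In our setting the chain changes with the metric, the orbit need not approach a fixed point, and we seek the optimal quantitative bound.

Our contributions are as follows.

1. For $\varepsilon<1$ or $\alpha\ge1/2$, we prove a time-uniform floor for every protected edge (Theorem 3.1). To our knowledge, no such bound was known for this flow on general graphs.
2. We show that edges at cut vertices, and edges with coprime endpoint degrees, are protected. In particular, Proposition 3.2 of Qin and Huang cannot be extended to any further edge of $G(a,b)$.
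3. For a query edge with coprime endpoint degrees, we give a floor in terms of the longest query edge (Proposition 3.2).
4. For $\alpha=1/2$ and $p>0$, we construct extremal examples starting from unit weights (Theorem 4.1). When $\varepsilon<1$, the smallest weight of a protected edge on at most $n$ vertices is $\exp(-\Theta(n^{\max\{2p,\,1+p\}}))$.

Section 2 fixes notation, Section 3 states the lower bounds, and Section 4 gives the examples. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminary

### 2.1 The retrieval graph

Ricci-Filtration joins two chunks when their cosine dissimilarity is at least $\tau$. By default, $\tau$ is the median dissimilarity over all pairs of nodes. The query $q$ is joined to every chunk. After the flow, chunk $j$ is kept if $w_{qj}\le1$.

### 2.2 Discrete Ricci flow

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and $m$ edges. Fix $\alpha\in[0,1)$, $p\ge0$ and $\varepsilon\in(0,1]$. Implied constants depend only on these three parameters, and $0^0=1$.

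Positive weights $w$ induce a path metric $d$ and probability measures

$$\nu_x(z)=\frac{e^{-d(x,z)^p}}{Z_x}\quad(z\sim x),\qquad \mu_x=\alpha\delta_x+(1-\alpha)\nu_x .$$

The curvature of Ollivier (2009) is $\kappa_{xy}=1-W(\mu_x,\mu_y)/d(x,y)$, where $W$ is the 1-Wasserstein distance. The flow starts from $w^{(0)}\equiv1$ and iterates

$$\tilde w_{xy}=(1-\varepsilon\kappa^{(t)}_{xy})\,w^{(t)}_{xy},\qquad w^{(t+1)}=\frac{m\,\tilde w}{\sum_{f\in E}\tilde w_f}.$$

We call the parameters *lazy* if $\varepsilon<1$ or $\alpha>1/2$, and *borderline* if $\alpha=1/2$ and $\varepsilon=1$. One of these two cases is assumed throughout.

## 3 Ricci-Floor

Given a partition of $V$, let $n_x(C)$ be the number of neighbors of $x$ in the class $C$. The *profile* of $x$ is the vector $(n_x(C)/\deg x)_C$.

A partition is *balanced* if it has at least two classes, each class induces a connected subgraph, and vertices in the same class have the same profile. An edge is *protected* if it lies inside no class of any balanced partition. This property depends only on $G$. Put

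$$\Phi=\max\{1,n^{1-p}\}\,m^p .$$

**Theorem 3.1.** *Let $e=xy$ be protected. The following bounds hold for every $t\ge0$.*

*(a) For lazy parameters,*
$$\log(1/w^{(t)}_e)\le\Phi+O\big(\sqrt{n\Phi}+n\log n\big).$$

*(b) For borderline parameters, let $D_e=\deg x+\deg y-2$ and $R_e=n\log n+n(m/D_e)^p$. Then*
$$\log(1/w^{(t)}_e)\le O(\Phi+R_e).$$
*If in addition $p\ge2$ and $G$ has minimum degree at least three, then*
$$\log(1/w^{(t)}_e)\le m^p+O\big(\sqrt{m^pR_e}+R_e\big).$$

For $p>1$, the bound in (a) is $(1+o(1))m^p$ as $n\to\infty$. So is the last bound in (b) when $D_e/n^{1/p}\to\infty$. Query edges always have $D_e\ge n-2$.

Some query edges obey a bound in terms of weights that the filter itself reads.

**Proposition 3.2.** *Suppose $q$ is adjacent to all other vertices and $\gcd(\deg j,n-1)=1$. Let $L^{(t)}=\max_i w^{(t)}_{qi}$. For lazy or borderline parameters and every $t\ge0$,*
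$$w^{(t+1)}_{qj}\ge n^{-O(1)}\exp\big(-(L^{(t)})^p\big).$$

If the pool size $n-1$ is prime, this covers every chunk that is not adjacent to all other chunks.

The proof of Theorem 3.1 (Appendix A) clusters the vertices at all length scales at once. An unbalanced clustering that is unchanged by a step can persist over a long range of scales only if a long edge hides the imbalance. Each edge can be used for this purpose only once. A spanning-forest potential then accounts for the scales at which the clustering does change. Proposition 3.2 is proved in Appendix B.

### 3.1 Recognizing protected edges

**Lemma 3.3.** *An edge $xy$ is protected if $\gcd(\deg x,\deg y)=1$ or if $x$ is a cut vertex.*

*Proof.* Suppose $x,y$ lie in a class $A$ of a balanced partition. Some other class is adjacent to $A$. By equality of profiles, each such class is adjacent to every vertex of $A$. Hence $n_x(A)/\deg x=n_y(A)/\deg y$ lies strictly between 0 and 1, so the degrees are not coprime.

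Now suppose $x$ is a cut vertex, and let $K$ be the component of $G-x$ containing $y$. Any other class adjacent to $A$ is connected, avoids $x$ and is adjacent to $y$, so it lies in $K$. Therefore a neighbor $z\notin K$ of $x$ belongs to $A$. But $z$ has no neighbor in $K$, a contradiction. ∎

### 3.2 Illustrative example

The graph $G(a,b)$ consists of $b+1$ cliques on $a+1$ vertices. Each clique has one gateway, and the gateways are pairwise adjacent. Every gateway is a cut vertex, so every edge at a gateway stays above a positive floor. No weight exceeds $m$, so the gateway-to-non-gateway edges never vanish relative to the edges between cliques.

For $a>b\ge2$ and $(\alpha,p,\varepsilon)=(1/2,2,1)$, Qin and Huang prove that the edges avoiding the gateways vanish. Their proposition therefore already identifies every edge that collapses.

Their Theorem 3.1 has parameters $(0,0,1)$, which are outside our range. Its proof shows the same restriction, however. The leading eigenvector there is $(1,k,0)$ with $k>0$, so only the non-gateway edges vanish relative to the edges between cliques.

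## 4 Extremal Examples

**Theorem 4.1.** *Fix $\alpha=1/2$, $p>0$ and $\varepsilon\in(0,1]$. There are three families of graphs with $n\to\infty$, $m=\Theta(n^2)$ and minimum degree at least three. Each graph has a protected edge $e$ and a time $T=n^{O(1)}$ with the following respective properties.*

1. *(Bridge.) $D_e=\Theta(n)$ and $\log(1/w^{(T)}_e)\ge(1-o(1))m^p$.*
2. *(Ladder.) $\log(1/w^{(T)}_e)=\Omega(n^{1-p}m^p)$.*
3. *(Retrieval graph.) The graph arises from embeddings at the median threshold, and $e=qj$ satisfies the hypothesis of Proposition 3.2. Moreover, $L^{(T-1)}=\Theta(m)$ and $\log(1/w^{(T)}_e)\ge(1-o(1))(L^{(T-1)})^p$.*

The proof is in Appendix C. The bridge shows that the leading constant in Theorem 3.1 is optimal, both in (a) for $p>1$ and in the last bound of (b). The retrieval graph does the same for the exponent in Proposition 3.2.

The ladder shows that the change at $p=1$ is real. For $p>1$, the deepest collapse comes from putting almost all the length on one edge. For $p<1$, it comes from spreading the length over $\Theta(n)$ edges whose effects multiply.

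Consecutive graphs in each family differ in size by $O(1)$. Together with Theorem 3.1(a), this gives the order stated in contribution 4.

## 5 Discussion and Limitations

In the parameter range considered, a weight can tend to zero only inside a class of an exactly balanced partition. A separation guarantee for general retrieval graphs should therefore be phrased through finite gaps or cutoffs.

The floors can lie far below floating-point precision. They do not contradict plots in which weights appear to vanish, and they say nothing about the filter's accuracy. We do not claim that every unprotected edge collapses. The examples attain their bounds at a finite time, and we make no claim about their limits.

Three cases remain open:

- For borderline parameters and edges with small $D_e$, our exponent may be too large by a factor of up to $n$.
- The case $\alpha<1/2$, $\varepsilon=1$ is not covered.
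- For $p=0$, we have no example matching $\exp(-O(n\log n))$.

## Impact Statement

This work is theoretical. It clarifies which guarantees can be claimed for curvature-based filters, and it uses no data or deployed system.

## Appendix A. Proof of Theorem 3.1

Write $w=w^{(t)}$ and $w'=w^{(t+1)}$. Distances and measures refer to time $t$. Let $b_e$ be the least weight of another edge sharing a vertex with $e$.

### A.1 One step of the flow

**Lemma A.1.** *At every time, the weights are positive and each edge is a shortest path. For $e=xy$,*
$$w'_e\ge\tfrac13\big[(1-\varepsilon)w_e+\varepsilon W(\mu_x,\mu_y)\big].\tag{1}$$
*For lazy parameters, $\log(w_e/w'_e)\le O(1)$. For borderline parameters,*
$$\log(w_e/w'_e)\le\log(24n)+b_e^p\,\mathbf 1\{w_e<b_e\}.\tag{2}$$

*Proof.* Assume the first sentence at time $t$. Then $\tilde w$ is the restriction to $E$ of the pseudometric $(1-\varepsilon)d(x,y)+\varepsilon W(\mu_x,\mu_y)$, so edges remain shortest paths. Positivity at time $t+1$ follows from the lower bounds below.

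Let $\bar w_x$ be the unweighted average of the edge weights at $x$. The kernel is nonincreasing, so Chebyshev's sum inequality gives $W(\mu_x,\delta_x)\le\bar w_x$. Thus $\tilde w_{xy}\le w_{xy}+\bar w_x+\bar w_y$. Summing over edges gives $\sum\tilde w\le3m$, which proves (1) and settles the case $\varepsilon<1$.

Put $s=w_e$ and take the 1-Lipschitz function $f=\min\{d(\cdot,x),s\}$. It gives $W(\mu_x,\mu_y)\ge(2\alpha-1)s$, which settles $\alpha>1/2$. For $\alpha=1/2$ it gives
$$W(\mu_x,\mu_y)\ge\tfrac12\big[\nu_y(f)+\nu_x(s-f)\big].$$

If $b_e\le s/2$, name the endpoints so that $b_e$ is attained at $x$. A nearest neighbor of $x$ has $\nu_x$-mass at least $1/n$, so $W\ge s/(4n)$.

If $b_e>s/2$, name them so that $b_e=w_{yz}$ with $z\ne x$. Now $f\ge s/2$ away from $x$, so $W\ge\frac s4(1-\nu_y(x))$. Since $1-\nu_y(x)\ge\nu_y(z)=\nu_y(x)e^{s^p-b_e^p}$, we have $1-\nu_y(x)\ge\frac12\min\{1,e^{s^p-b_e^p}\}$.

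In both cases, (1) yields (2). ∎

### A.2 Clusters at a fixed time

For a *level* $u>0$, let $\mathcal P_u$ be the partition into components of $(V,\{f:w_f\le e^{-u}\})$. Define $\mathcal P'_u$ from $w'$ in the same way. Call $u$ *steady* if $\mathcal P_u=\mathcal P'_u$.

Put $\zeta=1/(10n^2)$. Choose $u_0=O(\log n)$ so that $ne^{-u_0}<1$ and
$$|s^p-r^p|\le\zeta\quad\text{for all } r,s\in[0,m]\text{ with }|s-r|\le2ne^{-u_0}.$$
Classes of $\mathcal P_u$ have diameter at most $ne^{-u}$, and some edge has length at least 1. So $\mathcal P_u$ has at least two classes when $u\ge u_0$.

**Lemma A.2.** *Let $u\ge u_0$, and let $x,y$ lie in one class $A$ of $\mathcal P_u$ and have different profiles. Then there are classes $C\ne C'$, each equal or adjacent to $A$, such that*
$$W(\mu_x,\mu_y)\ge c\,n^{-3}e^{-d(A,C)^p}\,d(C,C'),$$
*where $c\in(0,1)$ depends only on $\alpha$.*

*Proof.* For $v\in\{x,y\}$ and any class $C$, the choice of $u_0$ gives
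$$\nu_v(C)=\frac{n_v(C)}{Z_v}\,e^{-d(A,C)^p+\vartheta},\qquad|\vartheta|\le\zeta.\tag{3}$$
Since the profiles differ, there are classes $C_1,C_2$ with
$$n_x(C_1)n_y(C_2)\ne n_x(C_2)n_y(C_1).$$
Each of them contains a neighbor of $x$ or $y$.

For some $C\in\{C_1,C_2\}$, the smaller of $\nu_x(C),\nu_y(C)$ is at most $e^{-\zeta}$ times the larger. Otherwise both products would be positive, and by (3) their logarithms would differ by at most $6\zeta<n^{-2}$. That is impossible for distinct positive integers not exceeding $n^2$.

Since $Z_v\le n$, the larger mass is at least $e^{-d(A,C)^p-\zeta}/n$. The atoms at $x$ and $y$ lie in the same class, so
$$|\mu_x(C)-\mu_y(C)|\ge c\,n^{-3}e^{-d(A,C)^p}.$$
Every coupling moves at least this much mass between $C$ and the other classes that meet the two supports. All of those classes are equal or adjacent to $A$. Take $C'$ to be the one nearest to $C$. ∎

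Let $\Phi_t$ be the maximum of $\sum_{f\in F}w_f^p$ over sets $F$ of at most $n$ edges. Since $\sum w_f=m$, we have $\Phi_t\le\Phi$, by superadditivity for $p\ge1$ and concavity for $p\le1$.

**Lemma A.3.** *The steady levels $u$ at which $\mathcal P_u$ is not balanced have Lebesgue measure at most $\Phi_t+O(n\log n)$.*

*Proof.* It suffices to treat the set $U$ of such levels with $u\ge u_0$, and we may assume it is nonempty. It is bounded, because the partition into singletons is balanced. It is a finite union of intervals that contain their right endpoints.

*Covering $U$.* Put $\gamma=\log(3n^3/(c\varepsilon))$ and $u_1=\max U$. Suppose $u_j\in U$ has been chosen. By steadiness, the classes of $\mathcal P_{u_j}$ are connected by edges with $w'\le e^{-u_j}$. One such edge $xy$ must join vertices with different profiles, and (1) gives $W(\mu_x,\mu_y)\le3e^{-u_j}/\varepsilon$.

Lemma A.2 provides classes $A_j,C_j,C'_j$. With $d_j=d(A_j,C_j)$, they satisfy
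$$d(C_j,C'_j)\le e^{-v_j},\qquad v_j:=u_j-d_j^p-\gamma .$$
Let $u_{j+1}$ be the largest element of $U$ not exceeding $v_j$, and stop if there is none. The classes $C_j$ and $C'_j$ are merged in $\mathcal P_{u_{j+1}}$, so there are at most $n$ steps. The intervals $(v_j,u_j]$ cover $U$. Hence
$$|U|\le n\gamma+\sum_jd_j^p .$$

*Charging distinct edges.* Steps with $C_j=A_j$ contribute at most 1 each to the sum. To each other step we assign its own edge of weight at least $d_j$.

Order $E$ by increasing $w$, breaking ties arbitrarily. The *representative* of two adjacent classes is the first edge joining them. When a partition is coarsened, its set of representatives can only shrink. Let $f$ represent $A_j,C_j$, so that $w_f\ge d_j$.

- If step $j$ is the last, assign $f$.
- If it is not the last and $C'_j=A_j$, assign $f$. This edge lies inside a class at level $u_{j+1}$.
- Otherwise let $f'$ represent $A_j,C'_j$, and assign the later of $f,f'$. At level $u_{j+1}$, these two edges either lie inside a class or join the same two classes. So the later one is no longer a representative.

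Each assigned edge is a representative at its own step and at no later step. The assigned edges are therefore distinct, and $\sum_jd_j^p\le\Phi_t+n$. ∎

### A.3 Summing over time

Define
$$\Lambda_t=\max_{|F|\le n}\sum_{f\in F}\log^+(w_f/w'_f).$$
Let $B$ bound $\Phi_t+2\Lambda_t+O(n\log n)$ for all $t$, where the last term is the one in Lemma A.3. Let $\lambda\ge1$ bound $\log(w_e^{(t)}/w_e^{(t+1)})$ for all $t$. We claim that for every $T$,
$$H:=\log(1/w_e^{(T)})\le B+2\sqrt{n\lambda B}+5n\lambda.\tag{4}$$

Assume $H>0$ and put $h^{(t)}_f=\min\{H,\log^+(1/w^{(t)}_f)\}$. For an edge set $F$, let $r(F)$ be $n$ minus the number of components of $(V,F)$. For $h:E\to[0,H]$, Kruskal's algorithm gives
$$\Psi(h):=\max_{F\text{ a forest}}\sum_{f\in F}h_f=\int_0^Hr(\{h\ge u\})\,du\in[0,nH].$$

Write $h=h^{(t)}$ and $h'=h^{(t+1)}$. The quantity
$$2r(\{h\vee h'\ge u\})-r(\{h\ge u\})-r(\{h'\ge u\})$$
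is nonnegative, and it is at least 1 at every unsteady level $u\in(0,H]$. The forest formula gives $\Psi(h\vee h')\le\Psi(h)+\Lambda_t$. So the unsteady levels in $(0,H]$ have measure at most $2\Lambda_t+\Psi(h)-\Psi(h')$.

For $u\le h_e$, the protected edge $e$ lies inside a class of $\mathcal P_u$, so $\mathcal P_u$ is not balanced. Adding the bound of Lemma A.3 for the steady levels gives
$$h_e^{(t)}\le B+\Psi(h^{(t)})-\Psi(h^{(t+1)}).$$

For $1\le S\le T$, average this over $t=T-S+1,\dots,T$. Since $h_e^{(T-i)}\ge H-i\lambda$, we obtain
$$H-S\lambda\le B+nH/S.$$
This also holds for $S>T$, because $w_e^{(0)}=1$ implies $H\le T\lambda$. With $S=n+s$ it becomes
$$H\le B+2n\lambda+s\lambda+n(B+n\lambda)/s.$$
Choosing $s=\lceil\sqrt{n(B+n\lambda)/\lambda}\,\rceil$ proves (4).

*Lazy parameters.* By Lemma A.1, we may take $\lambda=O(1)$ and $B=\Phi+O(n\log n)$. This proves (a).

*Borderline parameters.* Since $b_e\le m/D_e$, inequality (2) allows $n\lambda=O(R_e)$. The edges with $w_f<b_f$ form a matching $\mathcal M$, and
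$$\Lambda_t\le n\log(24n)+\sum_{f\in\mathcal M}b_f^p .$$
Any edge touches at most two members of $\mathcal M$, so the last sum is at most $2\Phi_t$. We may thus take $B=5\Phi+O(n\log n)$, which proves the first bound in (b).

Finally, suppose $p\ge2$ and all degrees are at least three. For each $f\in\mathcal M$, choose two other edges at one endpoint of $f$. The product of their weights is at least $b_f^2$. The pair determines its common vertex, and hence determines $f$. Therefore
$$\Phi_t+2\sum_{f\in\mathcal M}b_f^p\le m^{p-2}\Big(\sum_{f\in E}w_f^2+2\sum_{f\in\mathcal M}b_f^2\Big)\le m^{p-2}\Big(\sum_{f\in E}w_f\Big)^2=m^p .$$
Taking $B=m^p+O(n\log n)$ in (4) completes the proof. ∎

## Appendix B. Proof of Proposition 3.2

If $w_{qj}>e^{-u_0}$, the claim follows from Lemma A.1, because $b_{qj}\le L^{(t)}$.

Otherwise $q$ and $j$ lie in one class $A\ne V$ of $\mathcal P_{u_0}$. The fraction $n_q(A)/(n-1)$ lies strictly between 0 and 1, so by coprimality it differs from $n_j(A)/\deg j$. Thus Lemma A.2 applies. We have $d(A,C)\le L^{(t)}$ because $q\in A$, and $d(C,C')>e^{-u_0}$ because the classes are distinct. Inequality (1) finishes the proof. ∎

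## Appendix C. Proof of Theorem 4.1

### C.1 A common construction

Choose $C_p$ such that $\exp(-(32s)^{-p})\le C_ps$ for all $s>0$. Fix an integer $a$ so large that $\xi=5e^{4^p}/a$ satisfies
$$\xi\le1/10,\qquad \xi C_p\le1/100.$$
Let $N$ be sufficiently large in terms of $a,p,\varepsilon$. All three examples are connected graphs with the following parts.

- The *core* is $K_{N,N,N}$, with parts $V_1,V_2,V_3$. A hub $q$ is joined to every core vertex by a *spoke*.
- There are at most $N/(a+2)$ *beads*, which are disjoint cliques on $a+2$ further vertices. In each bead, $a$ *inner* vertices have the same neighbors outside the bead.
- There are $\ell\ge1$ *links*, each joining two different beads or joining a bead to $q$. A bead vertex meets at most two links, and $q$ meets at most $a+2$.

Thus $n=\Theta(N)$, $3N^2\le m\le6N^2$ and $m/\ell\ge N$. The flow preserves all automorphisms of the graph.

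We track unnormalized lengths, defined by $\omega^{(0)}\equiv1$ and
$$\omega^{(t+1)}_{xy}=(1-\varepsilon)\omega^{(t)}_{xy}+\varepsilon W(\mu_x,\mu_y).$$
In this appendix, transport costs are measured in $\omega^{(t)}$, while the measures still come from $w^{(t)}$. By homogeneity, $w^{(t)}=\beta_t\omega^{(t)}$ with $\beta_t=m/\sum\omega^{(t)}$. "Length" refers to $\omega$ and "weight" to $w$.

Let $c_t$ be the common length of the core edges. Let $\sigma_t$ be the largest length of a spoke or bead edge. Let $\rho_t$ be the largest total mass that any $\nu_v$ sends across links. Put
$$\theta_t=c_t+\ell/m,\qquad\bar\rho=\exp\big(-(m/(32\ell))^p\big),\qquad T=\lceil N^{2p+2}\rceil .$$

**Lemma C.1.** *For $0\le t\le T$, all links have length in $[1/2,6]$, and*
$$c_t\le(1-\varepsilon/4)^t,\qquad\sigma_t\le2\theta_t .$$

*Proof.* The statement holds at time 0. Assume it up to time $t<T$. Then $m\theta_t/2\le\sum\omega^{(t)}\le8m\theta_t$, so
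$$1/(8\theta_t)\le\beta_t\le2/\theta_t\le2m.\tag{5}$$
In particular, every edge other than a link has weight at most 4.

Across an edge of weight $w$, a bead vertex therefore sends $\nu$-mass at most $(\xi/5)e^{-w^p}$. The hub or a core vertex sends at most $e^{4^p-w^p}/(2N)$. If $w_*$ is the least link weight, then
$$\rho_t\le\tfrac\xi2e^{-w_*^p}\le\tfrac\xi2\exp\big(-(16\theta_t)^{-p}\big).\tag{6}$$
This gives $\rho_t\le\theta_t/100$. Since $\theta_t\le2\max\{c_t,\ell/m\}$, it also gives $\rho_t\le c_t/100+\bar\rho$.

*Core edges.* Let $x\in V_1$ and $y\in V_2$. Each core neighbor receives $\nu$-mass $\pi\le1/(2N)$, with $2N\pi\to1$. Cancel the common mass of $\mu_x$ and $\mu_y$. What remains has total $\frac12(1+(N-2)\pi)$. It can be moved along core edges, from $x$ to $y$ and from $V_2\setminus\{y\}$ to $V_1\setminus\{x\}$.

This plan is optimal. A path between distinct core vertices uses a core edge or two spokes, and two spokes have total length at least $c_t$ by Lemma A.1. Hence
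$$1-0.3\varepsilon\le c_{t+1}/c_t\le1-\varepsilon/4.\tag{7}$$

*Bead edges.* For a bead edge $xy$, both $\nu_x$ and $\nu_y$ are constant on the inner vertices other than $x,y$. Each of $x,y$ has at most five other neighbors, of total mass at most $\xi$. Moving the link mass back to $x$ and $y$ costs at most $12\rho_t$. The resulting measures live in the bead and share mass at least $1-\xi$. So $W(\nu_x,\nu_y)\le\xi\sigma_t+12\rho_t$.

*Spokes.* Let $x\in V_1$. Pass from $\nu_q$ to the uniform measure on the core, then to the uniform measure on $V_2\cup V_3$, then to $\nu_x$. The three costs are at most $\rho_t(6+\sigma_t)$, $c_t/3$ and $\xi\sigma_t/2$. So $W(\nu_q,\nu_x)\le\xi\sigma_t+c_t/3+6\rho_t$.

For every edge, $W(\mu_x,\mu_y)\le\frac12\omega_{xy}+\frac12W(\nu_x,\nu_y)$. The last two estimates therefore give
$$\sigma_{t+1}\le(1-0.45\varepsilon)\sigma_t+\varepsilon(c_t/6+6\rho_t).\tag{8}$$
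Using $\rho_t\le\theta_t/100$ and (7), we get $\sigma_{t+1}\le2(1-0.3\varepsilon)\theta_t\le2\theta_{t+1}$.

*Links.* Let $uv$ be a link with $u$ in the bead $Q$, and let $b$ be the least link length. The function $b\mathbf 1_{V\setminus Q}$ is 1-Lipschitz, which bounds the transport cost from below. Routing through $\delta_u$ and $\delta_v$ bounds it from above:
$$(1-\rho_t)b\le W(\mu_u,\mu_v)\le\omega_{uv}+\sigma_t+6\rho_t .$$

Summing over times $s\le t$, we have $\varepsilon\sum c_s\le4$ and $\varepsilon\sum\rho_s\le0.04+T\bar\rho\le0.05$. Summing (8) then gives
$$\varepsilon\sum\sigma_s\le(1+2/3+0.3)/0.45<4.5 .$$
So at time $t+1$, every link has length between $1-0.05$ and $1+4.5+0.3$. This closes the induction. ∎

For $N\le t<T$ we have $c_t\le\ell/m$, so (6) gives $\rho_t\le\bar\rho$. Also $\sigma_t\le4$ throughout. If $\rho_s\le r$ for $t_0\le s<t\le T$, induction in (8) gives
$$\sigma_t\le4(1-\varepsilon/4)^{t-t_0}+14r.\tag{9}$$

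### C.2 The bridge and the retrieval graph

Suppose all links are equivalent under automorphisms. Apply (9) with $t_0=N$ and $r=\bar\rho$, together with (5). For $2N\le t<T$, the edges other than links then have total weight at most 1. So each link has weight in $[(m-1)/\ell,\,m/\ell]$.

By (6), we may now apply (9) with $t_0=2N$ and $r=\exp(-((m-1)/\ell)^p)$. Since $T/m^p\to\infty$, every spoke $e$ satisfies
$$w_e^{(T)}\le30m\exp\big(-((m-1)/\ell)^p\big).\tag{10}$$
Spokes are protected by Lemma 3.3, because $q$ is a cut vertex.

*Part 1.* Take one bead and one link, joining a non-inner vertex to $q$. The claim is (10) with $\ell=1$.

*Part 3.* Take one bead and link all its vertices to $q$, so that $\ell=a+2$. Then $q$ is adjacent to every other vertex, $L^{(T-1)}=(1-o(1))m/\ell$, and (10) gives the stated bound.

Take $N$ divisible by $2a+1$. A core vertex $j$ has degree $2N+1\equiv1\pmod{2a+1}$, and $2(n-1)-3\deg j=2a+1$. Hence $\gcd(\deg j,n-1)=1$.

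To realize the graph, let $\bar A$ be the adjacency matrix of its complement. The matrix $I+\bar A/n$ is positive definite, so it is the Gram matrix of unit vectors. Their cosine dissimilarity is $1$ on edges and $1-1/n$ on non-edges. A fraction $2/3+o(1)$ of all pairs are edges. The median is therefore 1, and the rule of Section 2.1 returns exactly this graph.

### C.3 The ladder

Let $k=\lfloor N/(a+2)\rfloor-2$. For $1\le i\le k$, take a bead with non-inner vertices $x_i^+$ and $x_i^-$. Take two more beads, one with a non-inner vertex $x_0^+$ and one with a non-inner vertex $x_0^-$. Set $x_{k+1}^+=x_{k+1}^-=q$.

The links are $x_i^+x_{i+1}^+$ and $x_i^-x_{i+1}^-$ for $0\le i\le k$. Let $e=x_k^+x_k^-$.

*The edge $e$ is protected.* Suppose a balanced partition has $e$ inside a class. Call $i$ *joined* if $x_i^+$ and $x_i^-$ share a class, so that $k$ and $k+1$ are joined.

Let $i\ge1$ and $i+1$ be joined. The vertices $x_i^\pm$ have equal degrees, so they have equally many neighbors in each class. Their neighbors other than $x_{i-1}^\pm$ already contribute equally to each class. Hence $i-1$ is joined. By descent, 1 is joined. This contradicts Lemma 3.3, because $x_1^+$ is a cut vertex.

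*The weight of $e$ becomes small.* Let $s_i(t)$ be the $\omega^{(t)}$-distance between $x_i^+$ and $x_i^-$. Then $s_{k+1}=0$, and Lemma C.1 gives $s_i\le16$ for all $i$.

Couple the measures at $x_i^+$ and $x_i^-$ by the automorphism that exchanges the two sides of the ladder. It fixes the inner vertices of beads $1,\dots,k$. For $1\le i\le k$ and $N\le t<T$, this coupling gives
$$s_i(t+1)\le(1-0.45\varepsilon)s_i(t)+\tfrac12\varepsilon\bar\rho\,\big(s_{i-1}(t)+s_{i+1}(t)\big).$$
Since $\bar\rho\le1/20$, both $(1-0.4\varepsilon)^{t-N}$ and $(10\bar\rho)^i$ satisfy the reverse inequality. Induction on $t$ therefore yields
$$s_i(t)\le16\big[(1-0.4\varepsilon)^{t-N}+(10\bar\rho)^i\big].$$

Finally, $k=\Theta(N)$ and $\bar\rho\le\exp(-(N/32)^p)$. So
$$w_e^{(T)}\le2m\,s_k(T)\le\exp\big(-\Omega(N^{1+p})\big).$$
Since $N^{1+p}=\Theta(n^{1-p}m^p)$, this proves part 2. ∎
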